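# Sharp Worst-Case Error Bounds for a Scalar Ensemble Kalman Filter with Perturbed Observations and a Perfect Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Popov and Sandu analyzed a scalar square-root ensemble Kalman filter under an arbitrary perfect linear model. They treated perturbed observations only for one step, through a surrogate with imaginary perturbations. We treat real perturbations over any number of steps. As in their work, the model is scalar, linear, perfect, time-varying and directly observed, the errors are Gaussian, and the filter starts from the prior mean with $N$ sampled anomalies.

Let $R^*(N)$ be the supremum, over all models and steps, of the filter's mean-square error divided by that of the Kalman filter. Without inflation, $R^*(N)$ is finite if and only if $N\ge5$. In that case
$$R^*(N)\ge\frac{N^2}{(N+2)(N-4)},$$
with equality for all sufficiently large $N$. The right side is the step limit of the ratio whenever the accumulated observation precision diverges and the Kalman gain tends to zero. On those models the square-root filter and the iterated imaginary surrogate have limit one for every $N\ge3$. As $N\to\infty$, no multiplicative inflation schedule fixed in advance reduces the leading excess error $2/N$, which is four times the worst-case excess of the square-root filter.

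## 1. Introduction

This paper asks how much accuracy a scalar ensemble Kalman filter can lose by perturbing its observations, when the linear model may change arbitrarily from step to step.

The ensemble Kalman filter (EnKF) [2] computes its gain from a sample variance. The ensemble is then updated either with randomly perturbed observations [3] or by a deterministic square root, which avoids the additional sampling error [4].

Popov and Sandu [1] introduced the Scalar Pedagogical EnKF (SPEnKF), a square-root filter. They showed that with a fixed ensemble size it approaches the Kalman filter in the step limit, whatever the perfect linear model does. For perturbed observations they multiplied the perturbations by the imaginary unit, which removes a cross term, and examined a single update. They left real perturbations, and their accumulation over many steps, open.

Single updates with real perturbations are studied in [5, 6]. The closest results over many steps are those of Del Moral and Horton [7], who prove time-uniform estimates for scalar models with constant coefficients and model noise. Multivariate time-uniform results appear in [8, 11]. Continuous-time versions are studied in [9] and, for inverse problems, in [10]. To our knowledge, neither the smallest sufficient ensemble nor the optimal constant was known for a guarantee covering every time-varying perfect scalar model.

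We measure accuracy by the ratio of the filter's mean-square error to the Kalman variance. A ratio remains informative when both tend to zero. Call a model *slow* if its accumulated observation precision diverges and its Kalman gain tends to zero. The identity model is an example. For $N\ge5$ put
$$\rho_N=\frac{N^2}{(N+2)(N-4)}.$$
Under Assumptions 2.1, 2.2 and 3.1 below, and without inflation, we prove the following.

| Update | Worst ratio over all models and steps | Step limit on every slow model |
|---|---|---|
| Square root, $N\ge3$ | at most $1+\frac1{2(N-2)}$ | $1$ |
| Imaginary perturbations, $N\ge3$ | finite | $1$ |
| Real perturbations, $N\le4$ | $\infty$ | $\infty$ |
| Real perturbations, $N\ge5$ | finite, and equal to $\rho_N$ for large $N$ | $\rho_N$ |

Thus the cross term omitted in [1] accounts for the entire long-run loss on slow models. For $N=3$ and $N=4$, it turns an asymptotically optimal filter into one whose relative error diverges.

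Several tools are borrowed. The noncentral chi-square form of the variance update is used in [7]. Its diffusion limit is a Riccati diffusion [9], also known as the $3/2$ process, and our function $\Psi$ is the classical Laplace transform of the integral of that process [12]. Comparing a discrete scheme with a diffusion through the backward equation is a standard method [13]. Our main step is to show that, for large $N$, this comparison has the same sign for every sequence of step sizes.

Section 2 recalls the scalar Kalman filter, and Section 3 defines the ensemble filters and derives their basic properties. We then prove a bound for all models (Section 4.1), compute the step limit on slow models (Section 4.2), show that slow models are the worst for large $N$ (Section 4.3), and treat inflation (Section 4.4). Section 5 covers the localized multivariate setting of [1]. Auxiliary results are in the appendix.

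## 2. Background

**Assumption 2.1 (Perfect scalar model).** The truth obeys $x^{\rm t}_{i+1}=m_ix^{\rm t}_i$, where the $m_i$ are deterministic and nonzero.

**Assumption 2.2 (Initial state and observations).** We have $x_0^{\rm t}\sim\mathcal N(x_0,p_0)$ and $y_i=x_i^{\rm t}+\eta_i$ for $i\ge1$. Here $\eta_i\sim\mathcal N(0,r)$, the variances $p_0,r$ are positive, and $x_0^{\rm t},\eta_1,\eta_2,\dots$ are independent.

Define
$$M_i=\prod_{j<i}m_j,\qquad h_0=\frac1{p_0},\qquad h_i=\frac{M_i^2}{r}\ \ (i\ge1),\qquad J_i=\sum_{l=0}^ih_l .$$
The Kalman filter has mean-square analysis error $p_i^{\rm a}=M_i^2/J_i$ and gain $k_i=h_i/J_i$. Every positive sequence $h_1,h_2,\dots$ arises from some model. A model is **slow** if $J_i\to\infty$ and $k_i\to0$.

We write $\varepsilon=2/N$ and $\|X\|_a=(\mathbb E|X|^a)^{1/a}$.

## 3. The SPEnKF with Perturbed Observations

### 3.1 Definition of the filters

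**Assumption 3.1 (Initial sampling).** The filter starts from the mean $\hat x_0^{\rm a}=x_0$ and anomalies $\mathbf a^{\rm a}_0\sim\mathcal N(0,p_0I_N)$. These anomalies and the perturbations $\boldsymbol\xi_i\sim\mathcal N(0,rI_N)$ are independent of each other, of the truth, and of the observations.

As in [1], the mean is carried separately and the ensemble variance is $\hat p=|\mathbf a|^2/N$. In the usual convention, this corresponds to $N+1$ members with centered initial anomalies and centered perturbations.

The forecast multiplies the mean and the anomalies by $m_{i-1}$. The analysis mean is
$$\hat x_i^{\rm a}=\hat x_i^{\rm f}+\hat k_i(y_i-\hat x_i^{\rm f}),\qquad \hat k_i=\frac{\hat p_i^{\rm f}}{\hat p_i^{\rm f}+r}.$$
We consider three anomaly updates.

- **Perturbed observations (PO):** $\mathbf a_i^{\rm a}=(1-\hat k_i)\mathbf a_i^{\rm f}+\hat k_i\boldsymbol\xi_i$.
- **Imaginary perturbations (IM):** the anomalies are rescaled to have variance $(1-\hat k_i)^2\hat p_i^{\rm f}+\hat k_i^2|\boldsymbol\xi_i|^2/N$. This iterates the one-step formula of [1].
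- **Square root (SR):** $\mathbf a_i^{\rm a}=(1-\hat k_i)^{1/2}\mathbf a_i^{\rm f}$.

Inflation by $\phi_i>0$ multiplies $\mathbf a_i^{\rm f}$ by $\sqrt{\phi_i}$ before the analysis. We take $\phi_i=1$ except in Lemma 3.2 and Section 4.4. Set
$$R_n=\frac{\mathbb E(\hat x_n^{\rm a}-x_n^{\rm t})^2}{p_n^{\rm a}},$$
and let $R^*(N)$ be the supremum of $R_n$ for PO over all models and all $n$.

### 3.2 Properties of the filters

Let $\mathcal F_i$ be generated by the initial anomalies and the perturbations through step $i$. Put
$$q_i=\frac{\hat p_i^{\rm a}}{M_i^2},\qquad u_i=\frac1{q_i},\qquad g_i=\frac{\hat k_i}{h_i},\qquad Z_i=\frac{q_i}{g_i}.$$
We use the conventions $\hat k_0=1$ and $u_{-1}=J_{-1}=0$, with $\mathcal F_{-1}$ trivial.

Let $\boldsymbol\zeta\sim\mathcal N(0,I_N)$ and $W=|\boldsymbol\zeta|^2/N$, and let $\mathbf e$ be the first coordinate vector.

**Lemma 3.1.** We have $g_i=1/(u_{i-1}+h_i)$, and $Z_0$ has the law of $W$. For $i\ge1$, the law of $Z_i$ given $\mathcal F_{i-1}$ is that of $Z(\hat k_i)$, where
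$$Z(k)=\begin{cases}\dfrac{|\sqrt{N(1-k)}\,\mathbf e+\sqrt k\,\boldsymbol\zeta|^2}{N}=1-k+kW+2\sqrt{\dfrac{k(1-k)}N}\,\zeta_1&\text{for PO},\\[2mm] 1-k+kW&\text{for IM},\\ 1&\text{for SR}.\end{cases}\tag{3.1}$$

*Proof.* The formula for $g_i$ restates the definition of the gain. For the rest, divide $\hat p_i^{\rm a}$ by $M_i^2g_i=r\hat k_i=(1-\hat k_i)\hat p_i^{\rm f}$ and use the rotational invariance of $\boldsymbol\xi_i$. ∎

Multiplying all $h_i$ by a constant changes neither the law of the gains nor $R_n$. We may therefore *normalize at step $n$*, so that $J_n=1$. The numbers $J_l$ then partition $[0,1]$. Define
$$\Pi_{l,n}=\prod_{l<i\le n}(1-\hat k_i),\qquad v_n=\sum_{l=0}^nh_lg_l^2\Pi_{l,n}^2.\tag{3.2}$$

**Lemma 3.2.** Allow deterministic inflation, normalize at step $n$, and put $\omega_l=g_l\Pi_{l,n}$. Then
$$R_n=\mathbb Ev_n,\qquad \sum_{j\le l}h_j\omega_j=\Pi_{l,n},\qquad v_n=1+\sum_lh_l(\omega_l-1)^2,\qquad \frac{\omega_l}{\omega_{l-1}}=\phi_lZ_{l-1}.$$

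*Proof.* The error $e_i=(\hat x_i^{\rm a}-x_i^{\rm t})/M_i$ satisfies
$$e_i=(1-\hat k_i)e_{i-1}+\hat k_i\eta_i/M_i.$$
The gains are independent of $e_0$ and the $\eta_i$. Given the gains, $e_n$ is therefore centered with variance $v_n$.

The second identity follows by summing $h_j\omega_j=\Pi_{j,n}-\Pi_{j-1,n}$. In particular $\sum_l h_l\omega_l=1$, which gives the third. The fourth follows from $g_l=(1-\hat k_l)\phi_lg_{l-1}Z_{l-1}$. ∎

The analysis is thus a weighted least-squares estimate. Its weights differ from the optimal ones by a multiplicative martingale, the accumulated inflation and a normalization.

**Lemma 3.3.** For all three filters and every model,
$$\|J_iq_i\|_a\le\frac1{1-\varepsilon(a-1)}\qquad(1\le a<N/2+1),\tag{3.3}$$
$$\|u_i/J_i\|_a\le\frac1{1-\varepsilon(a+1)}\qquad(1\le a<N/2-1),\tag{3.4}$$
$$\mathbb E(u_i/J_i)^{1/4}\le C_N\qquad(N\ge1).\tag{3.5}$$
Bounds (3.3) and (3.4) also hold with $g_i$ and $1/g_i$ in place of $q_i$ and $u_i$.

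*Proof.* Let $c=\varepsilon(a-1)$. Lemma A.1(ii) gives
$$\mathbb E[q_i^a\mid\mathcal F_{i-1}]\le\Big(\frac{g_i}{1-c\hat k_i}\Big)^a=\big(u_{i-1}+(1-c)h_i\big)^{-a}.$$
For $i=0$ this is (3.3). For $i\ge1$ the right side is concave in $q_{i-1}^a$ by Lemma A.2. Hence $\|q_i\|_a^{-1}\ge\|q_{i-1}\|_a^{-1}+(1-c)h_i$, and (3.3) follows.

Next let $c=\varepsilon(a+1)$. Lemma A.1(iii) gives
$$\mathbb E[u_i^a\mid\mathcal F_{i-1}]^{1/a}\le\frac{u_{i-1}+h_i}{1-c\hat k_i}\le u_{i-1}+\frac{h_i}{1-c},$$
so Minkowski's inequality proves (3.4). The statements about $g_i=\mathbb E[q_i\mid\mathcal F_{i-1}]$ follow from Jensen's inequality.

Finally, Lemma A.1(iv) and $u_{i-1}^{1/4}\ge(1-\hat k_i)g_i^{-1/4}$ give
$$\mathbb Eu_i^{1/4}\le\mathbb Eu_{i-1}^{1/4}+C_Nh_i\,\mathbb Eg_i^{3/4}\le \mathbb Eu_{i-1}^{1/4}+C_Nh_iJ_i^{-3/4}.$$
Summing proves (3.5). ∎

The next lemma bounds how quickly old errors are forgotten.

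**Lemma 3.4.** Suppose that $1<a\le2$ and
$$\mathbb EZ(k)^{-a}\le(1-k)^{a-2}\qquad(0<k<1).\tag{3.6}$$
Then
$$\mathbb E[\Pi_{l,n}^2\mid\mathcal F_l]\le\big(1+(J_n-J_l)q_l\big)^{-a}.$$

*Proof.* Since $u_i=u_{i-1}/((1-\hat k_i)Z_i)$, condition (3.6) implies
$$\mathbb E[\Pi_{l,i}^2u_i^a\mid\mathcal F_l]\le u_l^a\qquad(i\ge l).$$
Put $A_i=\mathbb E[\Pi_{l,i}^2\mid\mathcal F_l]$. We have $(1-\hat k_i)^2\le(1+h_i/u_{i-1})^{-a}$, and the right side is increasing and concave in $u_{i-1}^a$. Jensen's inequality under the weight $\Pi_{l,i-1}^2/A_{i-1}$ yields
$$A_i\le A_{i-1}\big(1+h_iq_lA_{i-1}^{1/a}\big)^{-a}.$$
Equivalently, $A_i^{-1/a}\ge A_{i-1}^{-1/a}+h_iq_l$. Sum over $i$, starting from $A_l=1$. ∎

**Lemma 3.5.** Let $N\ge3$ and $c=N/(N-2)$, and assume (3.6). Suppose also that $\mathbb E[Z_l^{-a}\mid\mathcal F_{l-1}]\le\kappa^{-a}$ for all $l\ge0$, where $0<\kappa\le1/c$. After normalization at step $n$,
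$$\sum_{l:\,J_l\le\delta}h_l\,\mathbb E[g_l^2\Pi_{l,n}^2]\le\frac{c}{\kappa(a-1)}\Big(1+c\kappa\frac{1-\delta}{\delta}\Big)^{1-a}\qquad(0<\delta\le1).$$

*Proof.* Put $s=1-J_l$. Lemma 3.4, followed by Jensen's inequality in $Z_l^{-a}$, gives
$$\mathbb E[g_l^2\Pi_{l,n}^2]\le\mathbb E\big[g_l^2(1+\kappa sg_l)^{-a}\big].$$
As a function of $y=g_l^2$, the last integrand is a weighted geometric mean of $y$ and $(\kappa s+y^{-1/2})^{-2}$. It is therefore increasing and concave.

Since $\|g_l\|_2\le c/J_l$, the expectation is at most $f(J_l)$, where
$$f(t)=c^2t^{a-2}\big(t+c\kappa(1-t)\big)^{-a}.$$
The function $f$ is nonincreasing, so the sum is at most $\int_0^\delta f$. The substitution $z=(1-t)/t$ evaluates this integral. ∎

## 4. Analysis of the Error

Let $\gamma$ be the positive root of
$$\varepsilon\gamma(\gamma+1)+\gamma=2,\qquad\text{that is,}\qquad\gamma=\frac{\sqrt{(N+2)^2+16N}-(N+2)}4.\tag{4.1}$$
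Then $\gamma<2$ and $\gamma=2-O(1/N)$. Moreover, $\gamma>1$ exactly when $N\ge5$.

### 4.1 Finite ensemble bounds for all models

**Theorem 4.1.** Without inflation, the following hold.

1. For PO with $N\ge5$,
$$R^*(N)\le\frac N{N-2}\cdot\frac{\gamma}{2(\gamma-1)^2}=1+O(1/N).$$
2. For IM with $N\ge3$, the ratio $R_n$ is bounded uniformly over models and steps.
3. For SR with $N\ge3$, we have $R_n\le1+\frac1{2(N-2)}$. As $N\to\infty$, the supremum of $R_n-1$ over models and steps is asymptotic to $1/(2N)$.

In each case the hypotheses of Lemma 3.5 hold for some $a$ and $\kappa$ depending only on $N$.

*Proof.* For PO, put $b=\varepsilon(\gamma+1)=(2-\gamma)/\gamma<1$. Lemma A.1(iii) and Bernoulli's inequality give
$$\mathbb EZ(k)^{-\gamma}\le(1-bk)^{-\gamma}\le(1-k)^{\gamma-2}.$$
Apply Lemma 3.5 with $a=\gamma$, $\kappa=1-b=2(\gamma-1)/\gamma$ and $\delta=1$.

For IM, convexity and the case $N=3$ give $\mathbb EW^{-1/2}\le\sqrt{6/\pi}<1.4$. Hence
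$$\mathbb EZ(k)^{-1/2}\le1+0.4k\le(1-k)^{-0.4}.$$
Since $Z(k)\ge1-k$, this proves (3.6) with $a=1.05$. Convexity also gives $\mathbb EZ(k)^{-a}\le\mathbb EW^{-a}<\infty$, which supplies $\kappa$. The same choices work for SR.

For SR, set $h=J_n/h_0-1$. Lemma 3.2 gives $\omega_l=Z_0\omega_0$ for all $l\ge1$, so
$$R_n-1=\mathbb E\frac{h(1-W)^2}{(1+hW)^2}\le\mathbb E\frac{(1-W)^2}{4W}=\frac1{2(N-2)}.$$
At $h=1$, the central limit theorem and Fatou's lemma give $\liminf_N N(R_n-1)\ge1/2$. ∎

### 4.2 The step limit on slow models

**Theorem 4.2.** Fix $N$ and a slow model, and use no inflation. For PO, as $n\to\infty$,
$$\frac{\hat p_n^{\rm a}}{p_n^{\rm a}}\Longrightarrow\frac N{\chi^2_{N+4}},\qquad R_n\longrightarrow\begin{cases}\rho_N,&N\ge5,\\ \infty,&1\le N\le4.\end{cases}$$
For IM and SR with $N\ge3$, we have $\hat p_n^{\rm a}/p_n^{\rm a}\to1$ in probability and $R_n\to1$.

*Proof.* For PO, let $\varepsilon_*=\varepsilon$ and $U=\chi^2_{N+4}/N$, and take $\Psi$ from Lemma A.3. For IM and SR, let $\varepsilon_*=0$, $U=1$ and $\Psi(z)=(1+z)^{-2}$. In every case
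$$\Psi'=\varepsilon_*z^2\Psi''-z\Psi'-2\Psi.\tag{4.2}$$
Normalize at step $n$. Slowness implies $\max_{l\le n}h_l\to0$. Constants in this proof may depend on $N$.

*Step 1: one update.* Suppose that $q^jf^{(j)}(q)$ is bounded for $0\le j\le3$. The remainder after the quadratic Taylor expansion of $f(qY)$ about $Y=1$ is at most $C|Y-1|^3$. This follows from Taylor's theorem when $|Y-1|\le1/2$, and from boundedness otherwise.

Put $q=q_{i-1}$, $x=h_iq$ and $Y=q_i/q=Z_i/(1+x)$. For $x\le1$, Lemma A.1(i) gives, conditionally on $\mathcal F_{i-1}$,
$$\mathbb E(Y-1)=-x+O(x^2),\quad\mathbb E(Y-1)^2=2\varepsilon_*x+O(x^2),\quad\mathbb E|Y-1|^3=O(x^{3/2}).$$
Consequently,
$$\mathbb E[f(q_i)\mid\mathcal F_{i-1}]=f(q)+x\big(\varepsilon_*q^2f''(q)-qf'(q)\big)+O(x^{5/4}).\tag{4.3}$$
By boundedness, (4.3) also holds for $x>1$. For fixed $\delta>0$, (3.3) shows that the accumulated error vanishes:
$$\sum_{i\le n:\,J_{i-1}\ge\delta}\mathbb E(h_iq_{i-1})^{5/4}\le C\delta^{-5/4}\max_{i\le n}h_i^{1/4}\longrightarrow0.\tag{4.4}$$

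*Step 2: the ensemble variance.* Fix $\lambda>0$. For PO define
$$\Phi(s,q)=(1+\varepsilon\lambda s)^{-(N+4)/2}\exp\Big(-\frac{\lambda}{q(1+\varepsilon\lambda s)}\Big),$$
and for the other filters define $\Phi(s,q)=e^{-\lambda(s+1/q)}$. Direct differentiation gives
$$\Phi_s=\varepsilon_*q^3\Phi_{qq}-q^2\Phi_q.$$
The functions $\Phi_{ss}$ and $q^j\partial_q^j\Phi$, for $j\le3$, are bounded.

Let $l$ be the first index with $J_l\ge\delta$. Telescoping (4.3) and using (4.4),
$$\mathbb Ee^{-\lambda u_n}=\mathbb E\Phi(1-J_l,q_l)+o(1).$$
Let $n\to\infty$ and then $\delta\to0$. By (3.5), the right side tends to $\Phi(1,\infty)=\mathbb Ee^{-\lambda U}$. Hence $\hat p_n^{\rm a}/p_n^{\rm a}=J_nq_n\Rightarrow1/U$.

Also $\mathbb E(Z_n-1)^2\le2\varepsilon\,\mathbb E\hat k_n\le2\varepsilon k_n\to0$. Therefore
$$(J_ng_n,J_nq_n)\Longrightarrow(1/U,1/U).\tag{4.5}$$

*Step 3: the error.* Apply (4.3) to $f(q)=\Psi(sq)$. By (4.2) and the Lipschitz continuity of $\Psi'$,
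$$(1-\hat k_i)^2\,\mathbb E[\Psi(sq_i)\mid\mathcal F_{i-1}]=\Psi\big((s+h_i)q_{i-1}\big)+O(x^{5/4}).$$
Telescoping gives, uniformly over $l$ with $J_l\ge\delta$,
$$\mathbb E\Big|\mathbb E[\Pi_{l,n}^2\mid\mathcal F_l]-\Psi\big((1-J_l)q_l\big)\Big|\longrightarrow0.$$
The smallest such $l$ tends to infinity, so (4.5) applies uniformly to these indices. For each $K<\infty$ we obtain
$$\sum_{l:\,J_l>\delta}h_l\,\mathbb E\big[(g_l^2\wedge K)\Pi_{l,n}^2\big]\longrightarrow\int_\delta^1\mathbb E\Big[\big((tU)^{-2}\wedge K\big)\Psi\Big(\frac{1-t}{tU}\Big)\Big]dt.$$
Letting $K\to\infty$ and $\delta\to0$ shows that $\liminf_nR_n$ is at least
$$\int_0^1\mathbb E\Big[(tU)^{-2}\Psi\Big(\frac{1-t}{tU}\Big)\Big]dt=\mathbb E[U^{-1}]\int_0^\infty\Psi(z)\,dz.\tag{4.6}$$
For PO we have $\mathbb EU^{-1}=N/(N+2)$. By Lemma A.3, (4.6) equals $\rho_N$ for $N\ge5$ and is infinite otherwise. For IM and SR it equals one.

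In the cases with a finite limit, (3.3) with $a=9/4$ makes the truncation error vanish uniformly as $K\to\infty$. Lemma 3.5 makes the terms with $J_l\le\delta$ vanish uniformly as $\delta\to0$. This gives the matching upper limit. ∎

**Corollary 4.3.** $R^*(N)$ is finite if and only if $N\ge5$, and then $R^*(N)\ge\rho_N$.

### 4.3 The exact worst case for large ensembles

**Theorem 4.4.** There is an absolute constant $N_0$ such that $R^*(N)=\rho_N$ for every $N\ge N_0$.

*Proof.* By Corollary 4.3, it suffices to show that $R_n\le\rho_N$. Fix a model and normalize at step $n$. In this proof, constants are independent of the model, the step and all sufficiently large $N$.

*Step 1: interpolation.* For $J_{i-1}<t\le J_i$, put $\tau=t-J_{i-1}$ and perform update $i$ with precision $\tau$ in place of $h_i$. Explicitly, with a fresh Brownian motion $\mathbf w$ in $\mathbb R^N$, set
$$g(t)=\frac1{u_{i-1}+\tau},\qquad q(t)=\frac{g(t)^2}N\big|\sqrt{Nu_{i-1}}\,\mathbf e+\mathbf w_\tau\big|^2,\qquad v(t)=g(t)^2\big(u_{i-1}^2v_{i-1}+\tau\big).$$
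For $i=0$ this means $g(t)=v(t)=1/t$.

By Lemma 3.1, we may realize the filter so that these processes take its values at the times $J_i$. At any other time they are the final values for the sequence $h_0,\dots,h_{i-1},\tau$. All earlier bounds therefore apply to them.

By Itô's formula, $(q,v)$ evolves with generator
$$\mathcal L_g=(g^2-2gq)\partial_q+\varepsilon g^2q\,\partial_q^2+(g^2-2gv)\partial_v .$$
Take $B$ from Lemma A.4 and define
$$F(s,q,v)=v\Psi(sq)+B(s,q).$$
Then $F(0,q,v)=v$ and $F_s=\mathcal L_qF$, where $\mathcal L_q$ is $\mathcal L_g$ with $g=q$.

Put $\mathcal E(t)=\mathbb EF(1-t,q(t),v(t))$, so that $\mathcal E(1)=R_n$. For $t\le J_0$, the variable $q(t)$ has the law of $W/t$. Hence
$$\mathbb E\big[v(t)\Psi((1-t)q(t))\big]=O(t^{\gamma-1})\qquad(t\to0).$$
Lemma A.4 and bounded convergence now give $\mathcal E(0+)=\rho_N$. It remains to prove that $\mathcal E$ is nonincreasing.

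*Step 2: the conditional drift.* Write $s=1-t$ and $\Psi=\Psi(sq)$. The drift of $F(1-t,q(t),v(t))$ is
$$(\mathcal L_g-\mathcal L_q)F=(q-g)^2(F_q-\Psi)+(q-g)H(q),\tag{4.7}$$
where
$$H(q)=2(v-g)\Psi(sq)-\varepsilon(q+g)qF_{qq}.$$

Condition on $\mathcal F_{i-1}$. Then $g$ and $v$ are fixed, and $q=gZ$ with $Z$ distributed as $Z(\tau g)$. Since $|F_q|\le C(1+v/q)$, Lemma A.1 shows that the stochastic integral in Itô's formula has conditional mean zero away from $t=0$. Put
$$\psi=\Psi(sg),\qquad y=|v/g-1|,\qquad\Lambda=\max(Z,1/Z).$$
By Lemma A.3, $\Psi(sq')/\psi\in[\Lambda^{-2},\Lambda^2]$ for every $q'$ between $g$ and $q$.

The upper bound for $B_q$ in Lemma A.4 gives, with $z=sq$,
$$F_q-\Psi\le\Big(\frac vq-1\Big)z\Psi'(z)-\frac12\Psi\le\Big(2\Big|\frac vq-1\Big|-\frac12\Big)\Psi.$$
Using $|v/q-1|\le\Lambda(y+|Z-1|)$ and $\Lambda^{-2}\ge1-2|Z-1|$, we obtain
$$F_q-\Psi\le\psi\Big[-\frac12+C\Lambda^3\big(y+|Z-1|\big)\Big].$$

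Lemmas A.3 and A.4 also give $q|F_{qq}|+q^2|F_{qqq}|\le C(1+v/q)\Psi$. Between $g$ and $q$, therefore,
$$|H'|\le C\Lambda^4\psi\,(y+\varepsilon).$$

The conditional mean of $q-g$ is zero, so we may replace $H(q)$ by $H(q)-H(g)$ when averaging (4.7). The conditional drift is thus at most
$$g^2\psi\,\mathbb E\Big[(Z-1)^2\Big(-\frac12+C\Lambda^4\big(y+\varepsilon+|Z-1|\big)\Big)\Big].$$
By Lemma A.1,
$$\mathbb E(Z-1)^2\ge\varepsilon\tau g,\qquad\|Z-1\|_6\le C\sqrt{\varepsilon\tau g},\qquad\|\Lambda\|_8\le C.$$
The Cauchy–Schwarz inequality yields
$$\mathbb E\big[(\mathcal L_g-\mathcal L_q)F\mid\mathcal F_{i-1}\big]\le\varepsilon\tau g^3\Psi(sg)\Big[-\frac12+C\big(y+\sqrt\varepsilon\big)\Big].\tag{4.8}$$
The same estimates bound the conditional mean of the absolute drift by $Cg^2(1+y)$. This is integrable for $t$ bounded away from zero, by the moment bounds of the next step.

*Step 3: uniform concentration.* Put $X=tg(t)$ and $V=tv(t)$. We claim that, as $N\to\infty$, uniformly over models and $t$,
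$$\|X-1\|_6\to0,\qquad\mathbb E|V-1|\to0,\qquad\|V\|_{3/2}\le C.\tag{4.9}$$

Lemma 3.3 gives $\mathbb E(X+X^{-1}-2)\le2\varepsilon/(1-2\varepsilon)$ and $\|X\|_{12}\le C$. These imply the first claim. The second follows from $V\ge1$ and Theorem 4.1.

For the third, normalize at the step under consideration, which we again call $n$. Since $1+(1-J_l)q_l\ge\min(1,J_lq_l)/J_l$ and $\Pi_{l,n}\le1$, Lemmas 3.3 and 3.4 give
$$\mathbb E[g_l^3\Pi_{l,n}^3]\le J_l^{\gamma-3}\,\mathbb E\big[(J_lg_l)^3\big(1+(J_lq_l)^{-2}\big)\big]\le CJ_l^{\gamma-3}.$$
Minkowski's inequality in (3.2) then gives $\|v_n\|_{3/2}\le C\sum_lh_lJ_l^{2\gamma/3-2}$. This is uniformly bounded once $\gamma\ge7/4$.

*Step 4: the sign.* Write $g^3\Psi(sg)=t^{-3}\Psi(s/t)\,A$. By Lemma A.3, $A$ lies between $X$ and $X^3$, so $\mathbb EA\to1$ uniformly. Moreover,
$$Ay\le(1+X^2)\big(|V-1|+|X-1|\big),$$
and
$$\mathbb E\big[(1+X^2)|V-1|\big]\le2\,\mathbb E|V-1|+\|X^2-1\|_3\|V-1\|_{3/2}.$$
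Thus (4.9) gives $\mathbb E[Ay]\to0$ uniformly. The expectation of the right side of (4.8) is consequently
$$\varepsilon\tau t^{-3}\Psi(s/t)\Big(-\frac12+o(1)\Big),$$
where $o(1)$ is uniform over all models and times. This is negative once $N\ge N_0$. Hence $R_n=\mathcal E(1)\le\mathcal E(0+)=\rho_N$. ∎

### 4.4 A lower bound for optimal inflation factors

The inflation factors of [1] depend on $N$, the model, $p_0$ and $r$, but not on the sampled ensemble. We allow all positive factors of this kind, and also allow them to be tuned to the final step.

**Theorem 4.5.** For PO and every slow model,
$$\lim_{N\to\infty}N\,\liminf_{n\to\infty}\ \inf_{\phi_1,\dots,\phi_n>0}(R_n-1)=2,$$
where the infimum is over deterministic factors.

*Proof.* Taking $\phi_i=1$ gives the upper bound, by Theorem 4.2.

For the lower bound, choose any steps $n_N\to\infty$ and any deterministic factors for each $N$. It suffices to prove that $\liminf_NN(R_{n_N}-1)\ge2$. Pass to a subsequence attaining this lower limit, which we may assume is finite.

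Normalize at step $n_N$, and let $\omega(t)=\omega_l$ on $(J_{l-1},J_l]$. By Lemma 3.2,
$$R_{n_N}-1=\mathbb E\int_0^1(\omega-1)^2dt=\iint_{0<t<t'<1}\mathbb E\big(\omega(t')-\omega(t)\big)^2\,dt\,dt'.\tag{4.10}$$
The left side tends to zero. Hence $\Omega(t)=\int_0^t\omega$ converges uniformly to $t$ in probability. Along a further subsequence, $\omega(t)\to1$ in probability for almost every $t$.

Fix two such points $0<t<t'$, lying in the intervals with indices $l$ and $l'$. Lemma 3.2 gives $1-\hat k_j=\Omega(J_{j-1})/\Omega(J_j)$. The mesh tends to zero, so in probability
$$\max_{l\le j<l'}\hat k_j\to0,\qquad\sum_{l\le j<l'}\hat k_j\to\log(t'/t).$$

Inflation does not change the conditional law (3.1). The variables $D_j=\sqrt N(Z_j-1)$, for $l\le j<l'$, are therefore martingale differences. Their conditional variances $2\hat k_j(2-\hat k_j)$ have sum tending to $4\log(t'/t)$. Their conditional third absolute moments have sum at most $C\sum\hat k_j^{3/2}\to0$. These two convergences in probability imply, by the martingale central limit theorem [14, Corollary 3.1], that
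$$\sum_jD_j\Longrightarrow\mathcal N\big(0,4\log(t'/t)\big).$$

Stopping when the sum of conditional variances exceeds a large constant shows that $\sum D_j^2$ is bounded in probability. Thus $\sqrt N\sum\log Z_j=\sum D_j+o_P(1)$. The last identity of Lemma 3.2 now yields
$$\sqrt N\big(\omega(t')-\omega(t)\big)=(1+o_P(1))\Big(\sum_jD_j+c_N+o_P(1)\Big),$$
where $c_N=\sqrt N\sum_{l<j\le l'}\log\phi_j$ is deterministic.

Apply Fatou's lemma along subsequences on which $c_N$ converges in $[-\infty,\infty]$. This gives
$$\liminf_NN\,\mathbb E\big(\omega(t')-\omega(t)\big)^2\ge4\log(t'/t).$$
A second application, in (4.10), finishes the proof, because $\iint_{0<t<t'<1}4\log(t'/t)\,dt\,dt'=2$. ∎

*Remark.* Some restriction on the factors is necessary. The ensemble-dependent choice $\phi_{i+1}=1/Z_i$, for $i\ge1$, reproduces the gains of the square-root filter.

## 5. Extension to the Localized Multivariate Case

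In the multivariate setting of [1], the models, the initial covariance and the observation covariance are diagonal in one known basis. The state is fully observed, and localization keeps only the diagonal of the ensemble covariance in that basis.

**Corollary 5.1.** In this setting, suppose that Assumptions 2.1, 2.2 and 3.1 hold independently in each coordinate. For $N\ge5$, the localized PO filter without inflation satisfies, in every dimension,
$$\mathbb E\big[(\hat{\mathbf x}_n^{\rm a}-\mathbf x_n^{\rm t})(\hat{\mathbf x}_n^{\rm a}-\mathbf x_n^{\rm t})^{\mathsf T}\big]\preceq R^*(N)\,\mathbf P_n^{\rm a},$$
where $\mathbf P_n^{\rm a}$ is the Kalman analysis covariance. No smaller constant works for all models and steps. For $N\le4$, no finite constant does.

*Proof.* In the given basis, the coordinates are independent scalar filters with centered errors. Both matrices are diagonal, so the claims follow from the definition of $R^*(N)$ and Corollary 4.3. A change of basis preserves the matrix order. ∎

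## 6. Conclusions

For directly observed perfect scalar linear models, the uninflated filter with real perturbations stays within a model-independent factor of the Kalman error exactly when it has at least five anomalies, or six members. For large ensembles the best factor is $N^2/((N+2)(N-4))$, and the identity model already attains it in the step limit. The imaginary surrogate shows none of this loss on slow models. Multiplicative inflation fixed in advance does not reduce its leading term.

We have not computed $N_0$. For $5\le N<N_0$, the step limit on slow models is exact, but the worst case is only bracketed by Theorem 4.1 and Corollary 4.3. Model noise, additive mean corrections and coupled multivariate models are not covered.

## References

1. A. A. Popov and A. Sandu, *An explicit probabilistic derivation of inflation in a scalar ensemble Kalman filter for finite step, finite ensemble convergence*, arXiv:2003.13162.
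2. G. Evensen, *Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics*, J. Geophys. Res. 99 (1994).
3. G. Burgers, P. J. van Leeuwen and G. Evensen, *Analysis scheme in the ensemble Kalman filter*, Mon. Weather Rev. 126 (1998).
4. J. S. Whitaker and T. M. Hamill, *Ensemble data assimilation without perturbed observations*, Mon. Weather Rev. 130 (2002).
5. W. Sacher and P. Bartello, *Sampling errors in ensemble Kalman filtering. Part I: Theory*, Mon. Weather Rev. 136 (2008).
6. O. Al Ghattas and D. Sanz-Alonso, *Non-asymptotic analysis of ensemble Kalman updates: effective dimension and localization*, arXiv:2208.03246.
7. P. Del Moral and E. Horton, *A theoretical analysis of one-dimensional discrete generation ensemble Kalman particle filters*, arXiv:2107.01855.
8. P. Del Moral, B. Nasri and B. Rémillard, *Fluctuations and long-time stability of multivariate ensemble Kalman filters*, arXiv:2601.17392.
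9. A. N. Bishop, P. Del Moral, K. Kamatani and B. Rémillard, *On one-dimensional Riccati diffusions*, Ann. Appl. Probab. 29 (2019).
10. D. Blömker, C. Schillings, P. Wacker and S. Weissmann, *Well posedness and convergence analysis of the ensemble Kalman inversion*, Inverse Problems 35 (2019).
11. X. Cheng, D. Sanz-Alonso and N. Waniorek, *Time-uniform accuracy of ensemble Kalman filters with localization*, arXiv:2609.23927.
12. D.-H. Ahn and B. Gao, *A parametric nonlinear model of term structure dynamics*, Rev. Financ. Stud. 12 (1999).
13. D. Talay and L. Tubaro, *Expansion of the global error for numerical schemes solving stochastic differential equations*, Stoch. Anal. Appl. 8 (1990).
14. P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.

## Appendix A. Auxiliary Probability Results

**Lemma A.1.** Let $Z=Z(k)$ be any of the variables in (3.1), with $0<k\le1$.

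- (i) We have $\mathbb EZ=1$ and $\|Z-1\|_a\le C_a\sqrt{\varepsilon k}$ for $a\ge1$. The variances for PO, IM and SR are $\varepsilon k(2-k)$, $\varepsilon k^2$ and $0$.
- (ii) For $a\ge1$, $\mathbb EZ^a\le(1+\varepsilon(a-1)k)^a$.
- (iii) For $0<a<N/2-1$, $\mathbb EZ^{-a}\le(1-\varepsilon(a+1)k)^{-a}$.
- (iv) For every $N\ge1$, $\mathbb EZ^{-1/4}\le1+C_Nk$.

*Proof.* Part (i) follows from (3.1) and $\|W-1\|_a\le C_aN^{-1/2}$. The IM and SR variables are conditional expectations of the PO variable. By Jensen's inequality, it suffices to prove the other parts for PO.

Let $Y_t=|\sqrt N\mathbf e+\mathbf w_t|^2/N$, with $\mathbf w$ a Brownian motion in $\mathbb R^N$. Then $Z$ has the law of $(1-k)Y_t$ at $t=k/(1-k)$.

If $N+2b-2>0$, then in the sense of distributions
$$\tfrac12\Delta|x|^{2b}=b(N+2b-2)|x|^{2b-2},$$
and the right side is locally integrable. For $b\ne0$, put $\mu(t)=(\mathbb EY_t^b)^{1/b}$. The heat equation gives
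$$\mu'(t)=\big(1+\varepsilon(b-1)\big)\,\mu(t)^{1-b}\,\mathbb EY_t^{b-1},\qquad\mu(0)=1.$$
By Jensen's inequality, $\mu^{1-b}\,\mathbb EY_t^{b-1}$ is at most one for $b\ge1$ and at least one for $b<0$. Integrating with $b=a$ and $b=-a$ proves (ii) and (iii). Fatou's lemma covers $k=1$.

For (iv), note that $Z\ge Y^2$ with $Y=\sqrt{1-k}+\sqrt{k/N}\,\zeta_1$. The density of $Y$ on $[-1/2,1/2]$ is bounded uniformly in $k$, so $\mathbb EZ^{-1/3}\le C_N$. Part (i) with $a=8$ gives $\Pr(Z<1/4)\le Ck^4$. Now take expectations in
$$Z^{-1/4}\le1-\tfrac14(Z-1)+C(Z-1)^2+Z^{-1/4}\mathbf 1_{\{Z<1/4\}},$$
and apply Hölder's inequality to the last term. ∎

**Lemma A.2.** For $a,c>0$ and $b\ge0$, the function $y\mapsto(b+cy^{-1/a})^{-a}$ is increasing and concave on $(0,\infty)$.

*Proof.* Its derivative $c(by^{1/a}+c)^{-a-1}$ is positive and nonincreasing. ∎

**Lemma A.3.** Let $\gamma$ be as in (4.1), let $\beta=\gamma+1+N/2$, and let $G$ have the gamma distribution with shape $\gamma$ and rate one. Define
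$$\Psi(z)=\mathbb E(1-\varepsilon zG)_+^\beta,\qquad z\ge0.$$

- (i) $\Psi(0)=1$, $\Psi'(0)=-2$, $\Psi'$ is Lipschitz, and $\Psi'=\varepsilon z^2\Psi''-z\Psi'-2\Psi$.
- (ii) $-2\Psi\le z\Psi'\le0$ and $|z^j\Psi^{(j)}|\le C_j\Psi$, with $C_j$ independent of $N$. In particular, $\Psi(\lambda z)/\Psi(z)$ lies between $1$ and $\lambda^{-2}$.
- (iii) $\frac1{32}(1+z)^{-\gamma}\le\Psi(z)\le(1+z)^{-\gamma}$.
- (iv) $\int_0^\infty\Psi$ equals $N/(N-4)$ for $N\ge5$, and is infinite for $N\le4$.
- (v) If $N\ge5$, then $(-1)^j\Psi^{(j)}>0$ for $j\le3$, and $z|\Psi^{(j+1)}|\le(2+j)|\Psi^{(j)}|$ for $j\le2$.

*Proof.* Write $\vartheta=z\,d/dz$ and $f(y)=(1-\varepsilon y)_+^\beta$. Equation (4.1) gives $\varepsilon\beta\gamma=2$ and $\beta\ge2$. The first three claims of (i) follow.

For bounded $\varphi$,
$$\mathbb E\varphi(zG)=\frac{z^{-\gamma}}{\Gamma(\gamma)}\int_0^\infty\varphi(y)y^{\gamma-1}e^{-y/z}\,dy.\tag{A.1}$$
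Differentiating gives $(\vartheta+\gamma)\mathbb E\varphi(zG)=\mathbb E[G\varphi(zG)]$. Also $\varepsilon(yf'-\beta f)=f'$. Therefore
$$\varepsilon(\vartheta+\gamma)(\vartheta-\beta)\Psi=\mathbb E[Gf'(zG)]=\Psi',$$
which is the equation in (i).

By (A.1), $z^\gamma\Psi$ increases, while $\Psi$ decreases. This gives the first bound in (ii). Repeated differentiation of (A.1) gives $\vartheta^j\Psi=\mathbb E[Q_j(G)f(zG)]$, for polynomials $Q_j$ whose coefficients are bounded uniformly in $N$. Since $f$ decreases, $\mathbb E[G^if(zG)]\le\mathbb E[G^i]\,\Psi(z)$. This proves the rest of (ii).

The upper bound in (iii) follows from $f(y)\le e^{-\varepsilon\beta y}\le e^{-y}$. For the lower bound, $|\Psi'|\le2$ gives $\Psi\ge1/2$ on $[0,1/4]$. Beyond that interval, use the monotonicity of $z^\gamma\Psi$.

For (iv), the integral equals $\mathbb E[G^{-1}]/(\varepsilon(\beta+1))$. It is finite exactly when $\gamma>1$, and $\varepsilon(\beta+1)(\gamma-1)=1-2\varepsilon$.

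For (v), we have $\beta>3$, and the signs follow from those of $f^{(j)}$. The inequalities hold because
$$z^{\gamma+j}|\Psi^{(j)}(z)|=\frac1{\Gamma(\gamma)}\int_0^\infty|f^{(j)}(y)|\,y^{\gamma+j-1}e^{-y/z}\,dy$$
increases in $z$. ∎

**Lemma A.4.** For all sufficiently large $N$ there is a function $B(s,q)$ on $[0,\infty)\times(0,\infty)$, of class $C^1$ in $s$ and $C^3$ in $q$, such that
$$B_s=\varepsilon q^3B_{qq}-q^2B_q+q^2\Psi(sq),\qquad B(0,q)=0.$$
It satisfies $0\le B\le C\min(q,1/s)$, and $B(s,q)\to\rho_N$ as $(s,q)\to(1,\infty)$. With $z=sq$,
$$0\le B_q\le-z\Psi'(z)+\tfrac12\Psi(z),\qquad q|B_{qq}|+q^2|B_{qqq}|\le C\Psi(z).\tag{A.2}$$
The constant $C$ is independent of $N$.

*Proof.* We work in the variable $u=1/q$. For a standard Gaussian vector $\boldsymbol\zeta_d$ in $\mathbb R^d$, let
$$P_t^df(u)=\mathbb Ef\Big(\frac{|\sqrt{Nu}\,\mathbf e+\sqrt t\,\boldsymbol\zeta_d|^2}N\Big).$$
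This is a scaled squared Bessel semigroup, with generator $\mathcal G_d=\varepsilon u\partial_u^2+(d/N)\partial_u$. In the variable $q$, we have $\mathcal G_{N+4}=\varepsilon q^3\partial_q^2-q^2\partial_q$.

The noncentral chi-square densities $f_d(x;\lambda)$ satisfy
$$\partial_\lambda f_d=\tfrac12(f_{d+2}-f_d)=-\partial_xf_{d+2}.$$
Integration by parts therefore gives $\partial_uP_t^df=P_t^{d+2}f'$. All functions used below, and the derivatives we need, are bounded by fixed powers of $1/u$. For large $N$ the boundary terms vanish, and Lemma A.1(iii) justifies differentiation and Duhamel's formula.

*Construction and higher derivatives.* Put $\sigma(s,u)=u^{-2}\Psi(s/u)$ and
$$B=\int_0^sP_t^{N+4}[\sigma(s-t,\cdot)](u)\,dt.$$
Duhamel's formula gives the stated equation.

At the point $(u+t)Y$, Lemma A.3 gives, for $0\le j\le3$,
$$|\partial_u^j\sigma(s-t,\cdot)|\le C(u+t)^{-2-j}\Big(\frac{u+t}{u+s}\Big)^\gamma\big(Y^{-2-j}+Y^{-j}\big).$$
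Under $P_t^d$ with $d\ge N$, discarding the extra coordinates shows that $Y$ dominates the PO variable $Z(t/(u+t))$. Its negative moments of these orders are therefore uniformly bounded, and
$$|\partial_u^jB|\le C(u+s)^{-\gamma}\int_0^s(u+t)^{\gamma-2-j}\,dt.\tag{A.3}$$

For $j=0$ this gives $B\le C/(u+s)$. The same bound on the integrand gives continuity at $u=0$ by dominated convergence. At $(s,u)=(1,0)$, the defining integral is (4.6), which equals $\rho_N$.

For $j=2,3$, inequality (A.3) and Lemma A.3(iii) give
$$|u^j\partial_u^jB|\le Cu^{-1}\Psi(s/u).\tag{A.4}$$

*The first derivative.* Put $S=2\Psi+z\Psi'$, which is nonnegative. Since $-\sigma_u=u^{-3}S(s/u)$,
$$-B_u=\int_0^sP_t^{N+6}\big[u^{-3}S((s-t)/u)\big]\,dt\ge0.\tag{A.5}$$
We bound this by a supersolution. For any smooth $D$,
$$(\partial_s-\mathcal G_{N+6})\big[u^{-2}D(s/u)\big]=u^{-3}(\mathcal AD)(s/u),$$
where
$$\mathcal AD=-\varepsilon z^2D''+\big(1+(1-3\varepsilon)z\big)D'+2D.$$
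The equation for $\Psi$ and its derivative give
$$\mathcal A\Psi=-3\varepsilon z\Psi',\qquad\mathcal A\Psi'=-\Psi'-\varepsilon z\Psi'',\qquad\mathcal A(-z\Psi')=S+\varepsilon\big(3z\Psi'+2z^2\Psi''\big).$$

Choose $D=-z\Psi'+\frac12\Psi+\frac14\Psi'$, so that $D(0)=0$. Let $\ell=z\Psi''/|\Psi'|$, which lies in $[0,3]$ by Lemma A.3(v). Then
$$\mathcal AD-S=|\Psi'|\Big[\frac{1-\varepsilon\ell}4+\varepsilon z\Big(2\ell-\frac32\Big)\Big].\tag{A.6}$$

Assume $\varepsilon\le1/9$. For $z\le1$, the bracket is at least $(1-9\varepsilon)/4\ge0$. For $z\ge1$, the differentiated equation and Lemma A.3(v) give
$$(1+z-2\varepsilon z)\Psi''=3|\Psi'|+\varepsilon z^2\Psi'''\ge3|\Psi'|-4\varepsilon z\Psi''.$$
Hence $\ell\ge3z/(1+2z)\ge1$, and (A.6) is again nonnegative.

Apply Duhamel's formula to $u^{-2}D(s/u)$ and compare with (A.5). This yields
$$0\le B_q=-u^2B_u\le D(z)\le-z\Psi'(z)+\tfrac12\Psi(z),$$
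the first part of (A.2). It also shows that (A.4) holds for $j=1$.

Finally, $q^2B_{qq}$ and $q^3B_{qqq}$ are fixed linear combinations of $u^j\partial_u^jB$ with $1\le j\le3$. The second part of (A.2) therefore follows from (A.4). ∎
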